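# The Skipping Sampler on a torus: sharp convergence bounds for arbitrary conditioning sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Skipping Sampler of Moriarty, Vogrinc and Zocca has a spectral gap at least as large as that of Random Walk Metropolis. We determine how much more is true when skipping wraps around the unit cube. The target is uniform on an arbitrary Borel set $C$ of positive volume, in dimension $d\ge2$. The proposal has step size $h\le1$ per coordinate and belongs to an isotropic class containing the Gaussian and uniform-ball proposals. Without halting, the gap is at least an absolute constant times $h^2$, and boxes are the slowest sets of each volume up to an absolute constant. The lazy version then mixes from every starting point in $O(h^{-2}\log d)$ iterations, which is optimal. For a fixed Gaussian proposal, halting index $K$ multiplies the Random Walk Metropolis gap by a factor of order $\min\{K,1/|C|\}$ on every set. Examples show that this gain can vanish without wrap-around, or when $K$ is finite and all jumps are equal. The bounds count iterations, not membership tests.

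**Keywords:** Markov Chain Monte Carlo; Skipping Sampler; spectral gap; mixing time; first-return chain.

**MSC-class:** 65C05, 60J05 (primary); 60K05, 11K06 (secondary).

## 1 Introduction

This article studies the convergence of the Skipping Sampler [13] when nothing is known about the shape of the conditioning set. The sampler targets conditional densities $\rho\mathbf 1_C/\rho(C)$. When a Random Walk Metropolis (RWM) proposal misses $C$, it goes on jumping in the same direction until it lands in $C$ or has made $K$ jumps. By [13, Theorem 3.3], this cannot reduce the spectral gap. That guarantee is weak for rare events, because for a fixed proposal the RWM gap tends to zero with the volume of $C$.

We take $\rho$ uniform on the unit cube and let the jumps wrap around its faces. The target is therefore
$$\pi_C=\frac{\mathbf 1_C}{|C|},\qquad C\subset\mathbb T^d=\mathbb R^d/\mathbb Z^d, \tag{1}$$
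where $|C|>0$ is the volume of the Borel set $C$. Other densities $\rho$ can be reduced to this case by a change of variables (Section 4.3).

Our main results hold for $d\ge2$ and the isotropic proposals of Assumption 2.1. They show that, if skipping is never halted, *no choice of $C$ makes the sampler slower than the unconditioned random walk by more than an absolute constant*. This is true of the spectral gap, and of the mixing time of the lazy chain from the worst starting point. The set may be disconnected, nowhere dense or arbitrarily small. We also find the order of the smallest gap among sets of each volume. For a fixed Gaussian proposal, we find the order of the gap for every set and every halting index.

### 1.1 Background and related work

Periodic boundary conditions were combined with skipping by Goodridge, Moriarty, Vogrinc and Zocca [7], who examined their effect on optimisation numerically. The revised version [14] of [13] suggests equal jumps as a cheaper implementation. Section 4 shows that both choices change the worst-case behaviour. A related mechanism, which steps across one spherical cap, gives a uniformly ergodic sampler in [8].

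Quantitative bounds for non-convex supports usually need geometric hypotheses. Vempala and Wibisono [17], for example, assume a Poincaré inequality and a volume growth condition, and in return they control the number of membership tests. We know of no earlier bound for the Skipping Sampler that is uniform in both the shape and the volume of $C$. In the other direction, Pozza and Zanella [16] prove that $K$ proposals improve the gap by at most a factor $K$ over a single proposal drawn from their average. Theorem 3.3 below shows that, with Gaussian proposals, skipping achieves linear growth in $K$ on every set of volume at most $1/K$.

Without halting, the sampler is a first-return chain; see [5] for another use of return times in MCMC. It is classical that watching a reversible Markov chain on a subset cannot reduce its gap [1]. That principle does not apply here. The successive positions of a skipping trajectory are not Markov, and adding the direction to the state gives a reducible chain. We use a second moment argument instead, in the spirit of two-point sampling [4].

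Three further ideas are borrowed. Fixed starting points are handled by an estimate of the type introduced by Beck [2, 3] for torus lines and measurable sets. The end of the mixing proof is the spectral profile method [6]. The equal-jump example adapts the multiplicative construction behind Marstrand's disproof of Khinchin's conjecture [12].

Section 2 defines the sampler and Section 3 states the results. Section 4 gives examples and discussion, and Section 5 contains the proofs.

## 2 The periodic Skipping Sampler

We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $a\asymp b$ if also $b\lesssim a$. Throughout, $p=|C|>0$, and $\pi$ without a subscript is the number.

**Assumption 2.1.** The dimension is $d\ge2$. The underlying proposal $q$ is the law of $RV$, where $V$ is uniform on the sphere of radius $\sqrt d$ and $R>0$ is independent of $V$. The variable $R$ has a log-concave density $g$, mean $h\in(0,1]$ and standard deviation $\sigma\ge h/(2d)$.

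The ratio $\sigma/h$ equals $1$ for exponential jumps and $(d(d+2))^{-1/2}$ for the uniform proposal on a ball. For an isotropic Gaussian it is at least $(2d)^{-1/2}$. To see this, apply Cauchy–Schwarz to $\operatorname{Cov}(|G|,|G|^2)=\mathbb E|G|$, where $G\sim N(0,I_d)$.

### 2.1 Skipping chain

Let $R_1,R_2,\dots$ be independent copies of $R$, independent of $V$, and set
$$S_k=R_1+\dots+R_k,\qquad Z_k=Z_0+S_kV \bmod \mathbb Z^d,\qquad T=\min\{k\ge1:Z_k\in C\}.$$
We put $S_0=0$, and $S_T=\infty$ if $T=\infty$. Under $\mathbb P_x$ we have $Z_0=x$. Under $\mathbb P$, the point $Z_0$ is uniform on $\mathbb T^d$ and independent of the other variables.

> **Algorithm 1** (one iteration, halting index $K\in\mathbb N\cup\{\infty\}$). From $x\in C$, generate $Z_1,Z_2,\dots$ with $Z_0=x$. Move to $Z_T$ if $T$ is finite and at most $K$. Otherwise stay at $x$.

This is the algorithm of [13] for the set $C+\mathbb Z^d$ and a constant density, read modulo $\mathbb Z^d$. The case $K=1$ is RWM. We do not impose the finite skipping condition of [13], since Lemma 5.6 shows that $T<\infty$ almost surely from every point.

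### 2.2 Spectral gap and mixing time

Let $P_K$ be the kernel of Algorithm 1. Under $\mathbb P$ the sequence $(Z_k)$ is stationary. Reversing $(Z_0,\dots,Z_k)$ preserves its joint law with $S_k$. Hence $P_K$ is $\pi_C$-reversible, with Dirichlet form
$$\mathcal E_K(f)=\frac1{2p}\,\mathbb E\big[(f(Z_T)-f(Z_0))^2;\ Z_0\in C,\ T\le K\big]. \tag{2}$$
Its spectral gap is $\lambda_K(C)=\inf_f\mathcal E_K(f)/\operatorname{Var}_{\pi_C}(f)$, which is non-decreasing in $K$. For the lazy kernel $\bar P_K=(\mathrm{Id}+P_K)/2$, set
$$t_K(C)=\min\Big\{n:\ \sup_{x\in C}\|\bar P_K^n(x,\cdot)-\pi_C\|_{\rm TV}\le\tfrac14\Big\}.$$

## 3 Main results

Assumption 2.1 is in force from now on. Define
$$\Lambda(p)=1+d\,(p^{-2/d}-1),\qquad 0<p\le1.$$

**Theorem 3.1 (Boxes are slowest).** *For every $p\in(0,1]$,*
$$\inf_{|C|=p}\lambda_\infty(C)\asymp\min\{1,\ h^2\Lambda(p)\}.$$
*This order is attained by a box of the form $[0,r)^m\times\mathbb T^{d-m}$.*

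Since $\Lambda(p)\ge1+2\log(1/p)$, every set has gap $\gtrsim h^2$, and the guarantee improves as the event becomes rarer. Since also $\Lambda(p)\ge p^{-2/d}$, every set of volume at most $h^d$ has gap $\gtrsim1$.

The next result needs no warm start.

**Theorem 3.2 (Mixing from every point).** *We have*
$$\sup_{|C|>0}t_\infty(C)\asymp t_\infty(\mathbb T^d)\asymp h^{-2}\log d.$$
*The bound $t_K(C)\lesssim h^{-2}\log d$ also holds whenever $K\ge c\,(d/h)^7/|C|$, where $c$ is an absolute constant.*

For smaller halting indices, the gap is governed by $K|C|$.

**Theorem 3.3 (Comparison with RWM).** *Let $|C|>0$ and $K\in\mathbb N$.*

*i) If $K\ge 6\cdot10^4\,d^2/h$, then $\lambda_K(C)\gtrsim(h/d)^{12}\min\{1,K|C|\}$.*

*ii) If $q$ is Gaussian, there is a constant $c_q$, depending only on $d$ and $h$, such that for all $K$ and $C$,*
$$c_q^{-1}\min\{1,K|C|\}\le\lambda_K(C)\le c_q\min\{1,K|C|\}.$$
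*In particular, $\lambda_K(C)/\lambda_1(C)$ is within a factor $c_q^2$ of $\min\{K,1/|C|\}$.*

Part (ii) replaces the inequality $\lambda_K/\lambda_1\ge1$ of [13] by the exact order of the ratio. The exponents $7$ and $12$ above have not been optimised.

## 4 Examples and discussion

For a fixed Gaussian proposal, periodic RWM already has a gap of order $|C|$. The next two examples show that nearby versions of skipping cannot improve on this order in the worst case.

### 4.1 Example 1: No wrap-around

**Proposition 4.1.** *Run Algorithm 1 in $\mathbb R^d$, without reduction modulo $\mathbb Z^d$, with any $K\le\infty$. For all $p\in(0,1)$ and $\varepsilon>0$, some $C\subset[0,1]^d$ with $|C|\ge p$ has spectral gap at most $p+\varepsilon$.*

The set is a truncated cone together with a small ball at its apex. Thus Theorems 3.1 and 3.3(i) fail for the Euclidean sampler.

### 4.2 Example 2: Equal jumps

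**Proposition 4.2.** *Run Algorithm 1 on $\mathbb T^d$ with $R_k=R_1$ for all $k$, and with any $K<\infty$. For all $p\in(0,1)$ and $\varepsilon>0$, some $C$ with $|C|\ge p$ has spectral gap at most $p+\varepsilon$.*

For fixed $q$, small $p$ and $K=\lceil1/p\rceil$, the worst gap over sets of volume at least $p$ is therefore of order $1$ with independent jumps. With equal jumps it is at most $p$.

### 4.3 General densities and cost

Suppose that $\rho$ is the law of $\Psi(U)$, where $U$ is uniform on $[0,1)^d$ and $\Psi$ is Borel. For a product density one can use the quantile functions. Run Algorithm 1 on $\Psi^{-1}(C)$, which has volume $\rho(C)$, and apply $\Psi$ to the output. The limit law is $\rho\mathbf 1_C/\rho(C)$, and the upper bound of Theorem 3.2 carries over, however irregular $\Psi$ is. We make no claim about the different chain obtained by skipping along straight lines in the original coordinates.

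By Kac's formula [15], a stationary iteration with $K=\infty$ uses $1/p$ membership tests on average, as does one Accept-Reject sample. Our theorems therefore do not show an advantage over Accept-Reject in total cost. For arbitrary sets none should be expected: if half of $C$ is a randomly chosen cell of volume $p/2$, any method needs order $1/p$ tests to find it.

## 5 Proofs

### 5.1 Preliminaries

Put $\Gamma=d/h\ge2$ and $e(y)=\exp(2\pi iy)$. The norms $\|\cdot\|_r$ refer to Lebesgue measure on $\mathbb T^d$, and $\|\cdot\|_C$ is the norm of $L^2(\pi_C)$.

*Log-concavity.* Each convolution power $g^{*k}$ is log-concave. So is the survival function of $R$, which gives
$$\mathbb P(R>s+t)\le\mathbb P(R>s)\,\mathbb P(R>t),\qquad s,t\ge0. \tag{3}$$
Integrating over $s$ and $t$ yields $\mathbb ER^2\le2h^2$. Hence $\sigma\le h$, and $\mathbb P(R>h/2)\ge1/8$ by the Paley–Zygmund inequality. A log-concave density $\phi$ with mean $0$ and variance $1$ satisfies [11, Lemma 5.5 and Theorem 5.14]
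$$\phi\le1\ \text{ on }\mathbb R,\qquad \phi\ge1/16\ \text{ on }[-1/9,1/9]. \tag{4}$$
Any unimodal density $\phi$ has total variation at most $2\sup\phi$, so for $w>0$,
$$\sum_j\sup_{[jw,(j+1)w]}\phi\le w^{-1}+2\sup\phi. \tag{5}$$

*Gaussians.* Let $G\sim N(0,I_d)$. Write $H_t$ both for the density of $tG$ on $\mathbb T^d$ and for convolution with it. Its Fourier coefficients are $e^{-2\pi^2t^2|\xi|^2}$. Since $\theta(t):=\sum_{n\in\mathbb Z}e^{-2\pi^2t^2n^2}\le1+(\sqrt{2\pi}\,t)^{-1}$, we have
$$H_t\le(1+1/t)^d\quad(t>0),\qquad |H_t-1|\le\theta(t)^d-1\le\tfrac12\quad(t\ge d). \tag{6}$$
Hypercontractivity on the circle [18], after tensorisation, states that $\|H_tf\|_2\le\|f\|_r$ for $r=1+e^{-4\pi^2t^2}$. By Hölder's inequality,
$$\|H_tf\|_2\le\|f\|_1^{\delta}\,\|f\|_2^{1-\delta}\qquad\text{for }0\le\delta\le\tanh(2\pi^2t^2). \tag{7}$$
In particular, any $\delta\le\min\{t^2,1\}/2$ is allowed.

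We realise $G$ as $\chi V$, where $\chi=|G|/\sqrt d$ is independent of $V$. The event $\{1\le\chi\le3/2\}$ has probability $\gtrsim1$. Restricting to it and changing variables shows that, for Borel $F\ge0$,
$$\int_a^b\mathbb EF(sV)\,ds\lesssim\int_{a/2}^b\mathbb EF(tG)\,dt. \tag{8}$$

*Cheeger's inequality* [10]. Let $f\ge0$, and suppose that every level set $A=\{f>t\}$, $t>0$, satisfies $\int_AP_\infty(x,C\setminus A)\,dx\ge\beta|A|$. Then
$$\mathcal E_\infty(f)\ge\tfrac12\beta^2\|f\|_C^2. \tag{9}$$
If the hypothesis holds for all $A\subset C$ with $|A|\le p/2$, then $\lambda_\infty(C)\ge\beta^2/2$.

Finally, we need some renewal estimates that are uniform in $g$. Let $u_K=\sum_{k=1}^Kg^{*k}$ and $u=u_\infty$.

**Lemma 5.1.**

*i) An interval of length $h$ contains on average at most $16$ of the points $S_0,S_1,\dots$. Moreover, $u\lesssim\Gamma$.*

*ii) If $324d^2h\le t\le Kh/2$, then $u_K(t)\gtrsim1/h$.*

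*iii) For every bounded Borel set $J\subset(0,\infty)$ of positive length and every integer $M\ge1296d^2$,*
$$\mathbb P(S_k\notin J\text{ for all }k\ge1)\lesssim\frac1M+\frac{M^2h}{|J|}.$$

*Proof.* (i) Once in the interval, the walk has left it after two increments larger than $h/2$. This takes at most $16$ steps on average. Now use $u(t)=\sum_{k\ge0}\mathbb Eg(t-S_k)$, together with (5) and the bound $g\le1/\sigma\le2\Gamma$ from (4).

(ii) Put $n=t/h$ and $w=\sigma\sqrt n/(9h)$, so that $1\le w\le n$. The interval $[n,n+w]$ contains at least $w/2$ integers $k$. Each satisfies $k\le2n\le K$ and $|t-kh|\le\sigma\sqrt k/9$. By (4), each contributes at least $(16\sigma\sqrt{2n})^{-1}$ to $u_K(t)$.

(iii) The claim is trivial if $|J|<2Mh$. Otherwise, discarding at most half of $J$, we may assume that $J\subset[Mh,\infty)$. Let $\tau_J$ be the first $k\ge1$ with $S_k\in J$. At most $M^2$ pairs $(k,m)$ satisfy $0\le k<\tau_J$, $1\le m\le M$ and $S_{k+m}\in J$. The Markov property therefore gives
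$$\mathbb E\sum_{k<\tau_J}\int_Ju_M(t-S_k)\,dt\le M^2.$$
Let $J'$ be the random set of $t\in J$ for which some $S_k$ lies in $[t-Mh/2,\,t-Mh/4]$. On $\{\tau_J=\infty\}$, the sum above is $\gtrsim|J'|/h$ by (ii). Hence
$$\mathbb P(\tau_J=\infty,\ |J'|\ge|J|/2)\lesssim M^2h/|J|.$$
By (3), the overshoot of the walk over any positive level is stochastically at most $R$. So each $t\in J$ satisfies $\mathbb P(t\notin J')\le\mathbb P(R>Mh/4)\le4/M$. It follows that $\mathbb P(|J'|<|J|/2)\le8/M$. ∎

### 5.2 Proof of Theorem 3.1

We show that a stationary trajectory of suitable length is likely to visit both parts of any partition of $C$. When it does, two of its consecutive visits to $C$ lie in different parts, and these form a move of the sampler.

**Lemma 5.2.** *For $\xi\in\mathbb Z^d\setminus\{0\}$ and $L\ge1$,*
$$\mathbb E\Big|\sum_{k=1}^Le(S_k\,\xi\cdot V)\Big|^2\lesssim L\Big(1+\frac1{h|\xi|}\Big).$$

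*Proof.* By rotation invariance we may replace $\xi\cdot V$ by $|\xi|V_1$. The density of $V_1$ on $(-\sqrt d,\sqrt d)$ is $c_d(1-v^2/d)^{(d-3)/2}$, with $c_d\lesssim1$. It is $\lesssim e^{-v^2/8}$ everywhere if $d\ge3$, and on $[-1,1]$ if $d=2$. The integrand is non-negative, so comparison with $N(0,4)$ bounds the contribution of these values by a constant times
$$\sum_{j,k\le L}\mathbb Ee^{-8\pi^2|\xi|^2(S_j-S_k)^2}\le2L\sum_{m\ge0}\mathbb Ee^{-8\pi^2|\xi|^2S_m^2}\le32L\sum_{j\ge0}e^{-8\pi^2|\xi|^2h^2j^2}.$$
The last step uses Lemma 5.1(i), and the result has the required order.

It remains to treat $d=2$ and $|V_1|>1$. Condition on $\omega=|\xi|V_1$ and put $\psi=\mathbb Ee(\omega R)$. The conditional expectation equals
$$L+2\operatorname{Re}\sum_{j=1}^{L-1}\sum_{m=1}^j\psi^m\le L\Big(1+\frac4{|1-\psi|}\Big).$$
So it suffices to prove $|1-\psi|\gtrsim\min\{1,h|\omega|\}$. If $h|\omega|\le1/(4\pi)$, this follows from
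$$|\psi-1-2\pi ih\omega|\le4\pi^2h^2\omega^2\le\pi h|\omega|.$$
Otherwise the set of $r\in[0,2h]$ with $\operatorname{dist}(\omega r,\mathbb Z)\le\varepsilon$ has length $\lesssim\varepsilon h$. We have $g\le4/h$ and $\mathbb P(R\le2h)\ge1/2$. Thus, for a small absolute $\varepsilon$, the distance from $\omega R$ to $\mathbb Z$ exceeds $\varepsilon$ with probability at least $1/4$. Hence $\operatorname{Re}(1-\psi)\gtrsim1$. ∎

**Lemma 5.3.** *If $|A|=a>0$, then $\sum_{\xi\ne0}|\widehat{\mathbf 1_A}(\xi)|^2/|\xi|\lesssim a\,\Lambda(a)^{-1/2}$.*

*Proof.* Set
$$\gamma(t)=a^{-1}\int_AH_t\mathbf 1_A\,dx=\sum_\xi a^{-1}|\widehat{\mathbf 1_A}(\xi)|^2e^{-2\pi^2t^2|\xi|^2}.$$
For $|\xi|\ge1$ we have $\int_0^1e^{-2\pi^2t^2|\xi|^2}dt\gtrsim1/|\xi|$. It is therefore enough to show that $\int_0^1\gamma\lesssim\Lambda(a)^{-1/2}$.

If $a\ge6^{-d}$, then $\Lambda(a)\lesssim1+\log(1/a)$. Cauchy–Schwarz and (7) give $\gamma(t)\le a^{t^2/4}$ on $[0,1]$, and integration proves the claim.

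If $a<6^{-d}$, put $t_1=6a^{1/d}<1$. By (6), $\gamma(t)\le a(2/t)^d=(t_1/(3t))^d$ for $t\le1$. Hence $\int_{t_1}^1\gamma\le3^{-d}t_1$. The weights in the definition of $\gamma$ sum to one, so for $t\le t_1$ Jensen's inequality gives
$$\gamma(t)\le\gamma(t_1)^{t^2/t_1^2}\le e^{-dt^2/t_1^2}.$$
Thus $\int_0^1\gamma\lesssim a^{1/d}/\sqrt d\le\Lambda(a)^{-1/2}$. ∎

Let $N_A=\sum_{k=1}^L\mathbf 1_A(Z_k)$. Under $\mathbb P$ its mean is $La$. Parseval's identity in the variable $Z_0$, followed by Lemmas 5.2 and 5.3, gives
$$\operatorname{Var}N_A\le La\,\kappa(a),\qquad \kappa(a):=c_0\Big(1+\frac1{h\sqrt{\Lambda(a)}}\Big), \tag{10}$$
for an absolute constant $c_0\ge1$. The function $\kappa$ is non-decreasing. The function $\kappa(a)/a$ is non-increasing, because $a^2\Lambda(a)=da^{2-2/d}-(d-1)a^2$ is non-decreasing on $(0,1]$.

**Proposition 5.4.** *If $C$ is the disjoint union of $A$ and $B$, with $0<a=|A|\le|B|$, then*
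$$\int_AP_\infty(x,B)\,dx\ge\frac a{20\,\kappa(a)}.$$

*Proof.* Call the left side $Q$, and take $L=\lceil4\kappa(a)/a\rceil\le5\kappa(a)/a$. By (10) and Chebyshev's inequality,
$$\mathbb P(N_A=0)\le\frac{\kappa(a)}{La}\le\frac14,\qquad \mathbb P(N_B=0)\le\frac{\kappa(|B|)}{L|B|}\le\frac14.$$
So with probability at least $1/2$, the points $Z_1,\dots,Z_L$ visit both sets. In that case there is a $k\le L$ such that $Z_k$ lies in one of the sets and the next visit to $C$ lies in the other. For each $k$ this event has probability $2Q$, by stationarity and reversibility. Hence $2LQ\ge1/2$. ∎

*Proof of Theorem 3.1.* Proposition 5.4 and Cheeger's inequality give
$$\lambda_\infty(C)\ge\frac1{800\,\kappa(p)^2}\gtrsim\min\{1,h^2\Lambda(p)\}.$$

For the upper bound, put $m=\min\{d,\lceil1+\log(1/p)\rceil\}$ and $r=p^{1/m}$. Take
$$C=[0,r)^m\times\mathbb T^{d-m},\qquad f(x)=\mathbf 1_C(x)\prod_{i\le m}\sin(\pi x_i/r).$$
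Then $\pi_C(f)^2=(8/\pi^2)^m\|f\|_C^2$, so $\operatorname{Var}_{\pi_C}f\ge\|f\|_C^2/6$. The function $f$ is Lipschitz on $\mathbb T^d$, non-negative, and zero off $C$. Hence $P_\infty f(x)\ge\mathbb E_xf(Z_1)$, and
$$p\,\mathcal E_\infty(f)\le\tfrac12\,\mathbb E\|f(\cdot+RV)-f\|_2^2\le h^2\|\nabla f\|_2^2=\pi^2h^2mr^{-2}\,p\|f\|_C^2.$$
If $m=\lceil1+\log(1/p)\rceil$, then $r\ge e^{-1}$ and $m\le2\Lambda(p)$. Otherwise $m=d$ and $p^{-2/d}\ge e$. In both cases $mr^{-2}\lesssim\Lambda(p)$. Since every gap is at most $2$, the theorem follows. ∎

### 5.3 Proof of Theorem 3.2

Fix $x\in\mathbb T^d$ and define the occupation time
$$\ell(s,t)=\int_s^t\mathbf 1_C(x+rV)\,dr.$$
The next lemma is a variant of Beck's estimates [2, 3]. We prove the form that we need.

**Lemma 5.5.** *For $W\ge3d$,*
$$\mathbb P\big(\ell(0,W)\le Wp/6\big)\lesssim\frac1{Wp},\qquad \mathbb E\,\ell(2d,W)\lesssim Wp,\qquad \mathbb E\,\ell(2d,W)^2\lesssim Wp+(Wp)^2.$$

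*Proof.* The middle bound follows from (8) and (6). For the others, we first show that every $f\in L^2(\mathbb T^d)$ with mean zero satisfies
$$\mathbb E\Big|\int_w^{2w}f(x+tG)\,dt\Big|^2\le\tfrac32\,w\,\|f\|_2^2,\qquad w\ge d. \tag{11}$$
By (6) and density, it suffices to treat trigonometric polynomials. The left side is then at most
$$\sum_{\xi,\eta\ne0}|\hat f(\xi)|\,|\hat f(\eta)|\,m(\xi,\eta),\qquad m(\xi,\eta)=\int_w^{2w}\!\!\int_w^{2w}e^{-2\pi^2|s\xi-t\eta|^2}ds\,dt.$$
The matrix $m$ is symmetric, so it is enough to bound its row sums by $3w/2$.

Summing the integrand over $\eta\in\mathbb Z^d$ gives $\prod_i\vartheta_t(s\xi_i)$, where $\vartheta_t(y)=\sum_ne^{-2\pi^2(y-tn)^2}$. This function has period $t$, and its integral over a period is less than $1$. Its Fourier coefficients are positive, so its maximum is $\vartheta_t(0)=\theta(t)$.

Choose $i$ with $\xi_i\ne0$. As $w\le t$, the range of $s\xi_i$ is covered by $|\xi_i|$ periods, so $\int_w^{2w}\vartheta_t(s\xi_i)\,ds\le1$. The other factors have product at most $3/2$, by (6). Integration over $t$ proves (11).

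Apply (11) to $f=\mathbf 1_C-p$. It says that $F=\chi^{-1}\ell(\chi w,2\chi w)$ satisfies $\mathbb E(F-wp)^2\le\frac32wp$. On the event $\{1\le\chi\le3/2\}$,
$$\tfrac23\,\ell(3w/2,2w)\le F\le\ell(0,3w).$$
This event is independent of $V$ and has probability $\gtrsim1$. The right inequality, with $w=W/3$, gives the first claim. The left one gives
$$\big(\mathbb E\,\ell(3t/4,t)^2\big)^{1/2}\lesssim\sqrt{tp}+tp,\qquad t\ge2d.$$
Summing over $t=(3/4)^jW\ge2d$ with Minkowski's inequality gives the third claim. ∎

**Lemma 5.6.** *For every $x$ and every integer $M\ge1296d^2$, we have $\mathbb P_x(S_T>M^3/p)\lesssim1/M$.*

*Proof.* Let $J=\{0<t\le M^3/p:\ x+tV\in C\}$. By Lemma 5.5, $|J|>M^3/6$ except with probability $\lesssim M^{-3}$. Condition on $V$ and apply Lemma 5.1(iii). ∎

Write $\bar P=\bar P_\infty$ and $\tau=h^{-2}\log d$. The next lemma replaces a fixed starting point by a density of controlled size.

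**Lemma 5.7.** *There is an integer $n_*\lesssim\tau$ with the following property. For each $x\in C$, some $f\ge0$ satisfies*
$$\bar P^{n_*}(x,\cdot)\ge f\pi_C,\qquad \pi_C(f)\ge\tfrac9{10},\qquad \log\|f\|_C\lesssim\tau.$$

*Proof.* Let $M=\lceil c_1\Gamma^3\rceil$, where $c_1\ge1296$ is fixed at the end. Until then, implied constants do not depend on $c_1$.

Call an iteration *long* if it is not a lazy hold and $R_1>h/2$. Iterations are long independently, with a probability in $[1/16,1/2]$. Kill the chain at any long iteration with $S_T>M^3/p$. Conditionally on which iterations are long, the chain evolves by two kernels: $P^+$ for long iterations, including the killing, and $P^-$ for the others. We have $P^-\le2\bar P$. By Lemma 5.1(i) and (8),
$$P^+(z,dy)\lesssim\Gamma\,\mathbf 1_C(y)\int_{h/4}^{M^3/p}H_t(y-z)\,dt\,dy. \tag{12}$$

Let $f'$ be the $\pi_C$-density obtained by applying $P^+$ to a sub-probability measure. Split the integral in (12) at $t=d$. By (6), whatever the initial measure,
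$$f'\lesssim\Gamma\big(d\,(5/h)^d+M^3\big). \tag{13}$$
Suppose now that the initial measure has $\pi_C$-density $f$, extended by zero off $C$. Put $\delta=h^2/32$. For $t\ge h/4$, (7) and $\|f/p\|_1\le1$ give
$$\|H_tf\|_C\le\sqrt p\,\|H_t(f/p)\|_2\le\sqrt p\,\big(\|f\|_C/\sqrt p\big)^{1-\delta}\le\|f\|_C^{1-\delta}.$$
The same splitting therefore yields
$$\|f'\|_C\lesssim\Gamma\big(d\,\|f\|_C^{1-\delta}+M^3\big).$$
Write $y=\max\{0,\log\|f\|_C\}$. For some $b\lesssim\log M$, a long iteration replaces $y$ by at most $(1-\delta)y+b$. Any other iteration replaces it by at most $y+b$, since $P^-\le2\bar P$.

Choose an absolute $n_0$ with $(15/16)^{n_0}\le1/100$. Discard the patterns having no long iteration among the first $n_0$. For every other pattern, (13) shows that at time $n_0$ we have $y\le y_*$, for a deterministic number
$$2\le y_*\lesssim d\log(5/h)+\log M.$$

If $h\le1/d$, take $n_*=n_0$.

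If $h>1/d$, take $n_*=n_0+n_1$, where $n_1=\lceil16\delta^{-1}\log y_*\rceil$. Averaging the recursion over the pattern of the last $n_1$ iterations gives
$$\mathbb Ey\le(1-\delta/16)^{n_1}y_*+16b/\delta\lesssim h^{-2}\log M.$$
By Markov's inequality, after discarding further patterns of total probability at most $1/100$, we have $y\lesssim h^{-2}\log M$.

In both cases $n_*\lesssim h^{-2}\log M$. By Lemma 5.6, the probability of killing is $\lesssim n_*/M\lesssim\Gamma^2(\log M)/M$. Fix $c_1$ so that this probability is at most $1/20$. Let $f$ be the sum of the densities of the retained patterns, weighted by their probabilities. Then $\pi_C(f)\ge9/10$.

Finally, if $h\le1/d$ then $y_*\lesssim h^{-2}$, and if $h>1/d$ then $\log M\lesssim\log d$. The bounds on $n_*$ and $\|f\|_C$ follow. ∎

*Proof of Theorem 3.2, upper bound.* With $f$ as in Lemma 5.7, put $f_n=\bar P^nf/\pi_C(f)$ and $v_n=\operatorname{Var}_{\pi_C}f_n$. Then $\log v_0\lesssim\tau$. Since $0\le\bar P\le\mathrm{Id}$ as an operator,
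$$v_n-v_{n+1}\ge\tfrac12\,\mathcal E_\infty(f_n).$$

Suppose $v_n\ge8$, and let $w=(f_n-v_n/4)_+$. The set $\{w>0\}$ has $\pi_C$-measure, and hence volume, at most $4/v_n\le1/2$. Also $w^2\ge f_n^2-v_nf_n/2$, so $\|w\|_C^2\ge v_n/2$. Proposition 5.4 and (9) give
$$\mathcal E_\infty(f_n)\ge\mathcal E_\infty(w)\gtrsim v_n/\kappa(4/v_n)^2.$$
Thus, for each integer $j\ge0$, the sequence $v_n$ spends $\lesssim\kappa(e^{-j})^2$ iterations in $[8e^j,8e^{j+1})$. Only $O(\tau)$ values of $j$ occur, and $\Lambda(e^{-j})\ge1+2j+2j^2/d$. The time needed to reach $v_n<8$ is therefore
$$\lesssim\tau+h^{-2}\sum_{j\ge0}\frac1{1+2j+2j^2/d}\lesssim\tau.$$
By Theorem 3.1, another $O(h^{-2})$ iterations give $v_n\le1/100$. The total variation distance is then at most $\frac1{10}+\frac12\sqrt{v_n}\le\frac3{20}$.

For finite $K$, take a new $M=\lceil c_2\Gamma^2\rceil$ with $c_2\ge1296$. If $K\ge2M^3/(hp)$, Lemma 5.6 and Chebyshev's inequality give
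$$\mathbb P_x(T>K)\le\mathbb P_x(S_T>M^3/p)+\mathbb P(S_K\le Kh/2)\lesssim1/M.$$
Since $\tau\le\Gamma^2$, a large absolute $c_2$ makes the halted and unhalted chains agree throughout the run with probability at least $19/20$. The condition on $K$ holds when $K\ge c\,\Gamma^7/p$. ∎

*Proof of Theorem 3.2, lower bound.* Take $C=\mathbb T^d$ and start at $0$. Before reduction modulo $\mathbb Z^d$, the position after $n$ lazy iterations is rotation invariant. It therefore has the law of $\zeta V$, where $\zeta\ge0$ is independent of $(\chi,V)$ and $\mathbb E\zeta^2\le nh^2$.

If $nh^2\le1/256$, the first coordinate lies within $1/8$ of zero with probability at least $3/4$. This event has uniform measure $1/4$, so $t_\infty(\mathbb T^d)\gtrsim h^{-2}$. This settles the case of bounded $d$.

For large $d$, let $F(x)=d^{-1}\sum_i\cos(2\pi x_i)$, and suppose that $nh^2\le(\log d)/(80\pi^2)$. With probability at least $9/10$ we have $2\pi^2\zeta^2\le\frac14\log d$. Given such a value of $\zeta$, the variable $F(\zeta G)$ has mean at least $d^{-1/4}$ and variance at most $1/d$. Moreover,
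$$|F(\zeta G)-F(\zeta V)|\le2\pi\zeta\,|\chi-1|,\qquad \mathbb E(\chi-1)^2\le2/d.$$
So $\{F\ge d^{-1/4}/2\}$ has probability at least $9/10-o(1)$ under the chain, as $d\to\infty$. Under the uniform law, $F$ has mean $0$ and variance $1/(2d)$, so the same event has probability $o(1)$. ∎

### 5.4 Proof of Theorem 3.3

(i) We join pairs of points of $C$ along a single trajectory. We then discard the pairs with many visits to $C$ between them, and compare Dirichlet forms along the remaining paths.

Set
$$W_0=80\cdot324\,d^2,\qquad W=\min\{Kh/2,\ W_0/p\},\qquad J=[324d^2,W].$$
The assumption on $K$ gives $W\ge W_0$. On $C\times C$ define
$$\nu(dx,dy)=\sum_{k=1}^K\mathbb P(Z_0\in dx,\ Z_k\in dy,\ S_k\in J).$$

*Step 1: a lower bound on $\nu$.* On $\{\chi>4\}$, the density of $G$ is at most $2^de^{-6d}$ times that of $2G$. On $\{\chi<1/10\}$, it is at most $10^{-d}e^{d/2}$ times that of $G/10$. By (6), for $t\ge10d$ the measure $\mathbb P(x+tG\in dy,\ 1/10\le\chi\le4)$ therefore has density at least $1/4$ on $\mathbb T^d$.

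For such $\chi$ and for $t\in[W/8,W/4]$, we have $t\chi\in J$. Integrating over $t$ and substituting $s=t\chi$ gives
$$\int_J\mathbb P(x+sV\in dy)\,ds\gtrsim W\,dy.$$
By Lemma 5.1(ii), $u_K\gtrsim1$ on $J$. Hence, for an absolute $c_3>0$,
$$\nu(dx,dy)\ge c_3W\,dx\,dy. \tag{14}$$

*Step 2: removing paths with many visits.* Let $N$ count the indices $k\ge1$ with $Z_k\in C$ and $S_k\le W$. Let $N'$ count those which also have $S_k\in J$. The renewal points have intensity $u(s)$, and pairs $s<t$ of them have intensity $u(s)u(t-s)$. Conditioning on $V$ and using Lemmas 5.1(i) and 5.5, we obtain
$$\mathbb E_x[NN']\lesssim\Gamma^2\,\mathbb E\big[\ell(2d,W)\,(1+2d+\ell(2d,W))\big]\lesssim\Gamma^2Wp\,(d+Wp).$$
Since $Wp\lesssim d^2$, there is an integer $n\lesssim\Gamma^2d^2$ such that
$$\mathbb E_x[N';\,N>n]\le c_3Wp/4\qquad\text{for all }x.$$

Write $\nu=\nu_1+\nu_2$, where $\nu_1$ comes from the paths on which at most $n$ of $Z_1,\dots,Z_k$ lie in $C$. Both endpoints lie in $C$, so reversal shows that $\nu_2$ is symmetric. Its marginals have density at most $c_3Wp/4$.

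Let $\pi_C(f)=0$ and $\|f\|_C=1$. By (14) and the inequality $(f(x)-f(y))^2\le2f(x)^2+2f(y)^2$,
$$\int(f(x)-f(y))^2\,d\nu_1\ge2c_3Wp^2-c_3Wp^2=c_3Wp^2. \tag{15}$$

*Step 3: comparison.* On $\{Z_0\in C\}$, let $0=T_0<T_1<\cdots$ be the successive visits to $C$, and put
$$\Delta_i=\big(f(Z_{T_i})-f(Z_{T_{i-1}})\big)\,\mathbf 1_{\{T_i-T_{i-1}\le K\}}.$$
The first-return map of a stationary sequence preserves the conditional law [9, 15]. So (2) gives $\mathbb E[\Delta_i^2;Z_0\in C]=2p\,\mathcal E_K(f)$ for every $i$.

An index $k$ contributes to $\nu_1$ only if $k=T_m\le K$ for some $m\le n$. There are at most $n$ such indices. For each of them, $(f(Z_k)-f(Z_0))^2\le n\sum_{i\le n}\Delta_i^2$. The left side of (15) is thus at most $2n^3p\,\mathcal E_K(f)$. Since $Wp\ge\frac h2\min\{1,Kp\}$, we conclude that
$$\lambda_K(C)\gtrsim\frac{Wp}{n^3}\gtrsim\frac h{\Gamma^6d^6}\min\{1,Kp\}\ge\Gamma^{-12}\min\{1,Kp\}.$$

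(ii) Here constants may depend on $q$. The periodised Gaussian density is bounded below by some $c>0$, so $\lambda_K(C)\ge\lambda_1(C)\ge cp$. This proves the lower bound for the bounded range of $K$ not covered by (i).

For the upper bound, we show that the density of $Z_k$ under $\mathbb P_x$ is bounded uniformly in $k$ and $x$. At a point of norm $t\sqrt d$, the density of $S_kV$ in $\mathbb R^d$ is a constant multiple of $g^{*k}(t)/t^{d-1}$. It is bounded for $t\le1$, because $g^{*k}(t)\le\sup_{r\le t}g(r)=O(t^{d-1})$. Each shell $j\le t<j+1$ contains $O((j+1)^{d-1})$ points of any translate of $\mathbb Z^d$. By (5),
$$\sum_j\sup_{[j,j+1]}g^{*k}\le1+2\sup g,$$
so the periodised density is uniformly bounded.

It follows that $\mathbb P_x(T\le K)=O(Kp)$. Finally, (2) and reversibility give $\lambda_K(C)\le2\sup_x\mathbb P_x(T\le K)$. ∎

### 5.5 Proofs of Propositions 4.1 and 4.2

Fix $p<p'<p''<1$, with $p''<p+\varepsilon$. For a set $B$, let $\alpha(x)$ be the probability that one of the first $K$ jumps from $x$ lands in $B$. In each case we construct $B$ and a point $o$ with
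$$|B|\ge p,\qquad \limsup_{x\to o}\alpha(x)\le p''. \tag{16}$$
This suffices. Let $A$ be a ball around $o$ and take $C=A\cup B$. The test function $\mathbf 1_A$ bounds the gap by $\operatorname{ess\,sup}_A\alpha/(1-\pi_C(A))$, which is below $p+\varepsilon$ when $A$ is small.

*Proof of Proposition 4.1.* Let $o$ be the centre of the cube. By averaging over rotations, there is a closed spherical cap $\Theta$ of normalised measure $p'$ such that the cone $o+\mathbb R_+\Theta$ meets the cube in volume at least $p'$. Remove a small open ball around $o$ from this intersection, leaving a compact set $B$ with $|B|\ge p$. Every ray from $o$ with direction outside $\Theta$ has positive distance from $B$. Fatou's lemma now gives (16). ∎

*Proof of Proposition 4.2.* Here $Z_k=x+kY$ with $Y\sim q$. Let $F_n$ be the set of positive integers whose prime factors are at most $K$ and have exponents less than $n$. Then $kF_n\subset F_{n+K}$ for all $k\le K$, and $\#F_{n+K}/\#F_n\to1$ as $n\to\infty$. We can therefore choose $n$ and $\eta\in(0,1)$ with
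$$1-(1-\eta)^{\#F_n}=p',\qquad \tilde p:=1-(1-\eta)^{\#F_{n+K}}<p''.$$

Divide the circle into $N$ equal arcs. Keep each independently with probability $\eta$, and let $E$ be the union of the arcs kept. Define
$$B=\{y\in\mathbb T^d:\ my_1\in E\text{ for some }m\in F_n\},$$
and define $B'$ in the same way using $F_{n+K}$.

For almost every pair $(y,y')$, the points $my_1$ and $my_1'$, $m\in F_{n+K}$, lie in distinct arcs once $N$ is large. Apply dominated convergence to the first two moments. As $N\to\infty$, it gives $|B|\to p'$ and $\mathbb P(Y\in B'\mid E)\to\tilde p$ in probability. Fix a realisation with $|B|\ge p$ and $\mathbb P(Y\in B')<p''$.

If $kY\in B$ for some $k\le K$, then $Y\in B'$. Hence $\alpha(0)<p''$. Each $kY$ has a density, so
$$|\alpha(x)-\alpha(0)|\le\sum_{k\le K}\mathbb P\big(kY\in B\,\triangle\,(B-x)\big)\longrightarrow0\qquad\text{as }x\to0.$$
This proves (16) with $o=0$. ∎

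## References

[1] D. Aldous and J. A. Fill. *Reversible Markov Chains and Random Walks on Graphs.* Unfinished monograph, 2002.

[2] J. Beck. From Khinchin's conjecture on strong uniformity to superuniform motions. *Mathematika* 61, 2015.

[3] J. Beck. Dimension-free uniformity with applications, I. *Mathematika* 63:734–761, 2017.

[4] B. Chor and O. Goldreich. On the power of two-point based sampling. *J. Complexity* 5:96–106, 1989.

[5] R. Douc, A. Durmus, A. Enfroy and J. Olsson. Boost your favorite Markov Chain Monte Carlo sampler using Kac's theorem: the Kick-Kac teleportation algorithm. arXiv:2201.05002.

[6] S. Goel, R. Montenegro and P. Tetali. Mixing time bounds via the spectral profile. *Electron. J. Probab.* 11:1–26, 2006.

[7] M. Goodridge, J. Moriarty, J. Vogrinc and A. Zocca. Hopping between distant basins. arXiv:2108.05229.

[8] S. Grazzi, S. Liu, G. O. Roberts and J. Yang. Sub-Cauchy sampling: escaping the dark side of the moon. arXiv:2601.11066.

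[9] S. Kakutani. Induced measure preserving transformations. *Proc. Imp. Acad. Tokyo* 19:635–641, 1943.

[10] G. F. Lawler and A. D. Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. *Trans. Amer. Math. Soc.* 309:557–580, 1988.

[11] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30:307–358, 2007.

[12] J. M. Marstrand. On Khinchin's conjecture about strong uniform distribution. *Proc. London Math. Soc.* 21:540–556, 1970.

[13] J. Moriarty, J. Vogrinc and A. Zocca. The Skipping Sampler: A new approach to sample from complex conditional densities. arXiv:1905.09964, version of May 2019.

[14] J. Moriarty, J. Vogrinc and A. Zocca. A Metropolis-class sampler for targets with non-convex support. arXiv:1905.09964, version of October 2020.

[15] K. Petersen. *Ergodic Theory.* Cambridge University Press, 1983.

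[16] F. Pozza and G. Zanella. On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms. arXiv:2410.23174.

[17] S. S. Vempala and A. Wibisono. The geometry of efficient nonconvex sampling. arXiv:2603.25622.

[18] F. B. Weissler. Logarithmic Sobolev inequalities and hypercontractive estimates on the circle. *J. Funct. Anal.* 37:218–234, 1980.
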